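# Sharp Regret for Policy Learning in Designed Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers interact through market-clearing cutoffs, the best treatment rule may be randomized. Munro (2025) bounds the regret of empirical welfare maximization by $1/\sqrt n$, both in a continuum market and in the finite market that generated the data. We ask whether these two targets call for the same procedure, and show that they do not. At a nondegenerate randomized optimum, both regrets are of order $n^{-2/3}$. Smoothing improves the continuum rate. No procedure improves the finite-market rate, even if the population is known, unless the relevant missing reports can be predicted exactly. We find the smallest attainable constant in each market and the exact trade-off between the two regrets. When missing reports are smoothly distributed given observed ones, the bound is attained by splitting each inverse-propensity weight in two and adding noise to one part. In a balanced experiment the constants are then universal: the population-optimal rule, empirical welfare maximization and the new procedure have finite-market regrets in the ratio $1:0.471:0.370$.

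## 1 Introduction

A planner who offers a treatment to buyers in a capacity-constrained market changes the prices or admission cutoffs that all of them face. Munro (2025) shows that this feedback can make it strictly optimal to treat a random fraction of a group of observably identical buyers. That paper also shows how to learn a treatment rule from one market of $n$ buyers, by maximizing a value estimate obtained from a re-weighted run of the mechanism. This empirical welfare maximization (EWM) procedure has $O_p(n^{-1/2})$ regret against two benchmarks. One is the best rule for the population, modeled as a continuum market. The other is the best rule for the $n$ observed buyers.

The common bound suggests that the choice of benchmark does not matter. In this paper, we ask whether a planner who cares about these $n$ buyers should use the data differently from one who cares about the population, and how well each can do.

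We start with a second-order description of the finite market. As the policy changes, the cutoffs move past the reports of individual buyers, and each crossing adds a small jump to welfare. Near a randomized optimum, finite-market welfare is therefore a parabola plus a Brownian-type field. This holds even if the policy class and the population are infinitely smooth. The best rule for the finite market lies at a random distance of order $n^{-1/3}$ from the best rule for the population. The same expansion improves both regret bounds for EWM to $n^{-2/3}$, with exact constants.

The data reveal part of this field, because we observe one of each buyer's two potential reports. The remainder cannot be predicted. This gives a lower bound on finite-market regret that holds in each fixed market and for every procedure, including procedures that know the population. It also gives the exact trade-off between the two regrets. A procedure whose continuum regret is $o(n^{-2/3})$ must give up everything that the data reveal about the field.

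EWM does not attain the bound. Its inverse-propensity weights make each observed buyer stand for herself and for other buyers whose reports are missing, as if all of them had exactly her report. We keep weight one on her exact report and spread the remaining weight over perturbed copies. This small change attains the bound when missing reports are smoothly distributed given observed ones, as bids often are. In school choice, the optimum depends on an unidentified joint distribution of rankings, and we find the best guarantee over all such distributions.

### 1.1 Related Work

The closest results are Theorems 6, 7 and 9 of Munro (2025), which build on the continuum model of Azevedo and Leshno (2016). The regret bounds there cover any VC class and need no curvature. Ours concern smooth classes at a nondegenerate optimum. Other work on targeting in equilibrium includes Munro, Kuang and Wager (2021), Sahoo and Wager (2022), Arkhangelsky and Rutgers (2025) and Park (2026). We are not aware of an earlier lower bound or optimal procedure for finite-market regret.

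Without spillovers, Kitagawa and Tetenov (2018) and Athey and Wager (2021) give worst-case regret rates, and Luedtke and Chambaz (2020) show that regret is smaller at a fixed distribution. Cube-root limits (Chernoff, 1964; Kim and Pollard, 1990) arise for threshold rules in Wang et al. (2018) and Crippa (2025), who also studies smoothing in the manner of Horowitz (1992). In those papers the roughness comes from the policy class, and it is noise for a population target. Here it comes from the spillovers, and part of it belongs to the target.

We use three further ideas from earlier work. The linearization of cutoffs follows Bahadur (1966). The moment identity in Lemma 14 is known for Brownian motion (Janson, 2013; Pimentel, 2014). Counting sampled units exactly while predicting the others is the prediction approach to survey sampling (Royall, 1970; Chambers and Dunstan, 1986).

## 2 Optimal Rules in the Continuum Market

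### 2.1 Policy Values and Regret

The model is that of Munro (2025). Buyers $(B_i(0),B_i(1),X_i,W_i)$ are i.i.d., where $B_i(w)$ is the report under treatment status $w$. We observe $O_i=(B_i,W_i,X_i)$ with $B_i=B_i(W_i)$, and write $e_w(x)=\Pr(W=w\mid X=x)$. At cutoffs $p\in\mathbb R^J$, a buyer receives allocation $d(b,x,p)\in\{0,1\}^J$ and outcome $y(b,x,p)$. The function $r=(d,y)$ is known and bounded.

Rules are indexed by $\theta$ in a compact box $\Theta$. Rule $\theta$ assigns status $w$ with probability $\pi_{\theta,w}(x)$. Define
$$\mu_w(x,p)=\mathbb E[r(B(w),X,p)\mid X=x],\qquad M(\theta,p)=(M^d,M^y)=\mathbb E\sum_w\pi_{\theta,w}(X)\mu_w(X,p).$$
With capacities $s^*$, the continuum cutoffs solve $M^d(\theta,p_\theta)=s^*$, and the continuum value is $V^*(\theta)=M^y(\theta,p_\theta)$.

**Assumption 1. Market Regularity.** There are a compact convex set $\mathcal S$ and positive constants $\kappa,c,C$ such that:

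(i) $(B(0),B(1))$ is independent of $W$ given $X$, and $e_w\ge\kappa$.

(ii) On a neighborhood of $\mathcal S$, $\mu_w(x,\cdot)$ is twice continuously differentiable with uniformly bounded derivatives, and
$$\mathbb E\sup_{\|p'-p\|\le\delta}\|r(B(w),X,p')-r(B(w),X,p)\|^2\le C\delta.\tag{1}$$

(iii) For each $\theta$, $\mathcal S$ contains the ball of radius $c$ around $p_\theta$, and $\|M^d(\theta,p)-s^*\|\ge c\|p-p_\theta\|$ on $\mathcal S$.

(iv) On a neighborhood of $\Theta$, $\pi_{\theta,w}(x)$ is twice continuously differentiable in $\theta$ with uniformly bounded derivatives.

Condition (1) replaces Munro's entropy and mean-square continuity conditions. By the implicit function theorem, $p_\theta$ and $V^*$ are twice continuously differentiable. Munro's externality-adjusted outcome is
$$q_\theta=y-\nu_\theta(d-s^*),\qquad \nu_\theta=\nabla_p^\top M^y(\theta,p_\theta)\,[\nabla_pM^d(\theta,p_\theta)]^{-1}.$$

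In the finite market, rule $\theta$ assigns $W_{\theta,i}=\mathbb 1(U_i<\pi_{\theta,1}(X_i))$ using independent uniforms $U_i$. The mechanism maps the resulting reports and covariates to cutoffs $P_{n,\theta}$. The finite-market value averages over the $U_i$ only:
$$\bar V_n(\theta)=\mathbb E_U\Big[\frac1n\sum_{i=1}^n y(B_i(W_{\theta,i}),X_i,P_{n,\theta})\Big].$$

**Assumption 2. Finite-Market Clearing.** With probability $1-O(n^{-2})$, for all $\theta$, $P_{n,\theta}\in\mathcal S$ and average demand at $P_{n,\theta}$ is within $a_n=o(n^{-2/3})$ of $s^*$.

A *procedure* $\hat\theta$ is a function of $O_1,\dots,O_n$ and possibly of independent randomization. Its continuum and finite-market regrets are
$$R_n^*(\hat\theta)=\mathbb E\big[\sup_\theta V^*(\theta)-V^*(\hat\theta)\big],\qquad \bar R_n(\hat\theta)=\mathbb E\big[\sup_\theta\bar V_n(\theta)-\bar V_n(\hat\theta)\big].$$

**Example 1. Uniform-Price Auction.** Here $J=1$, $d=\mathbb 1(b\ge p)$, and the outcome is bidder surplus, $y=(b-p)d$. We suppose that each potential bid has a bounded density near $\mathcal S$, conditional on $X$ and the other potential bid.

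**Example 2. Deferred Acceptance.** Here $B(w)=(R(w),S)$ consists of a ranking and a vector of lottery scores. The scores $S_1,\dots,S_J$ are independent uniforms, independent of everything else, and $\mathcal S\subset(0,1)^J$. A student receives her favorite school among those with $S_j\ge p_j$. The outcome is a bounded function of her school, ranking and covariates.

### 2.2 Nondegenerate Optima

**Assumption 3. Nondegenerate Optimum.** $V^*$ has a unique maximizer $\theta^*$. Let $I$ be the set of its $k$ coordinates that are not at an endpoint of the box. The derivative of $V^*$ at $\theta^*$ in every other coordinate is nonzero, and $H=-\nabla^2_{II}V^*(\theta^*)$ is positive definite.

A Taylor expansion and compactness give
$$D(\theta):=V^*(\theta^*)-V^*(\theta)\ge c\big(\|\theta_I-\theta_I^*\|^2+\|\theta_{-I}-\theta^*_{-I}\|\big).\tag{2}$$
We write $p^*$, $\nu$, $q$ and $\pi_w^*$ for quantities at $\theta^*$. Let $A=\partial p_\theta/\partial\theta_I$ at $\theta^*$, and let $Q(t)=t^\top Ht/2$ for $t\in\mathbb R^k$.

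For unrestricted rules on finitely many groups, Assumption 3 is generic. To state this, we subtract a group-specific treatment cost from the outcome. Such a cost fits the model once treatment status is recorded in the report.

**Proposition 1.** *Let $X$ have finite support $\mathcal X$, let $\Theta=[0,1]^{\mathcal X}$ and $\pi_{\theta,1}(x)=\theta_x$, and let Assumption 1 hold. Then Assumption 3 holds for Lebesgue-almost every vector of costs. Whenever it holds, $A$ is injective, so at most $J$ groups are randomized.*

**Uniform-Price Auction (continued).** Our numerical example is a case of Munro's example of a randomized optimum. There are no covariates, $\theta\in[0,1]$ is the treated share, and $s^*=1/2$. Bids are $B(0)\sim U[0,1]$ and $B(1)=B(0)+\Delta$, with $\Delta\sim U[0,0.4]$ independent of $B(0)$. Both bids have density one near $\mathcal S=[0.45,0.75]$, and
$$p_\theta=\tfrac12+\tfrac\theta5,\qquad V^*(\theta)=\tfrac18+\tfrac1{50}\big(\tfrac43\theta-\theta^2\big).$$
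So $\theta^*=2/3$, $A=1/5$, $\nu=1/2$ and $Q(t)=t^2/50$.

## 3 Optimal Rules in the Finite Market

Three versions of a buyer's contribution to welfare determine all of our results:
$$g^{\rm fin}(p)=\sum_w\pi^*_w(X)\,q(B(w),X,p),\qquad g^{\rm obs}(p)=\mathbb E[g^{\rm fin}(p)\mid O],\qquad g^{\rm ipw}(p)=\frac{\pi^*_W(X)}{e_W(X)}\,q(B,X,p).$$
They are her actual contribution, its best prediction from the data, and its inverse-propensity-weighted estimate. Let $G=(g^{\rm obs},g^{\rm fin},g^{\rm ipw})^\top$.

**Assumption 4. Local Covariance.** There is a symmetric-matrix-valued function $\Omega$ such that, for all $u,u'\in\mathbb R^J$, as $\epsilon\downarrow0$,
$$\epsilon^{-1}\operatorname{Cov}\big(G(p^*+\epsilon u)-G(p^*),\,G(p^*+\epsilon u')-G(p^*)\big)\to\tfrac12\{\Omega(u)+\Omega(u')-\Omega(u-u')\}.$$

Appendix B verifies this in both examples, where $\Omega(u)=\sum_j|u_j|\Sigma_j$. Let $(Z^{\rm obs},Z^{\rm fin},Z^{\rm ipw})$ be the continuous centered Gaussian field on $\mathbb R^k$ whose covariance at $(t,t')$ is the limit above at $(u,u')=(At,At')$. In the examples it is a sum of independent two-sided Brownian motions, one for each cutoff. Define
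$$T(Z)=\arg\max_t\{Z(t)-Q(t)\},\qquad \mathcal E(Z)=\mathbb E\max_t\{Z(t)-Q(t)\}.$$
The maximizer is almost surely unique (Lemma 14). We write $\mathcal E_{\rm obs},\mathcal E_{\rm fin},\mathcal E_{\rm ipw}$ for the values at the three fields. All are zero if $k=0$.

**Theorem 2.** *Under Assumptions 1–4, with probability $1-O(1/n)$ and uniformly in $\theta$,*
$$\bar V_n(\theta)=\frac1n\sum_{i=1}^n\sum_w\pi_{\theta,w}(X_i)\,q_\theta(B_i(w),X_i,p_\theta)+O(a_n+n^{-3/4}\log^2n).\tag{3}$$
*Any maximizer $\bar\theta$ of $\bar V_n$ satisfies $n^{1/3}(\bar\theta_I-\theta_I^*)\to_DT(Z^{\rm fin})$. The population-optimal rule has $n^{2/3}\bar R_n(\theta^*)\to\mathcal E_{\rm fin}$.*

Equation (3) refines the expansion in Munro's Theorem 7, whose remainder is $o_p(n^{-1/2})$. Averaging over random assignments smooths $\bar V_n$ only at scale $n^{-1/2}$, so it does not remove the roughness at scale $n^{-1/3}$.

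**Uniform-Price Auction (continued).** Let $f_w(\cdot\mid x)$ be the conditional density of $B(w)$. The variance of each field at $t$ is
$$|At|\,\nu^2\sum_w\mathbb E\big[c_w(X)\,\pi_w^*(X)^2f_w(p^*\mid X)\big],\tag{4}$$
where $c_w$ equals $e_w$ for $Z^{\rm obs}$, $1$ for $Z^{\rm fin}$ and $1/e_w$ for $Z^{\rm ipw}$. Surplus is continuous in the price, so the whole field comes from the externality $\nu$.

In the numerical example, $Z^{\rm fin}$ is a standard two-sided Brownian motion divided by six. Then $T(Z^{\rm fin})$ is $(50/6)^{2/3}$ times a Chernoff variable, whose variance is $0.2636$ (Groeneboom and Wellner, 2001). With $10{,}000$ bidders, the limit gives the best treated share a standard deviation of about ten percentage points.

## 4 Regret of Empirical Welfare Maximization

Munro's localized doubly-robust score is
$$\hat\Gamma_\theta(p)=\sum_w\pi_{\theta,w}(X)\Big[\hat\mu_{w,\theta}(X)+\frac{\mathbb 1(W=w)}{\hat e_w(X)}\{r(B,X,p)-\hat\mu_{w,\theta}(X)\}\Big].$$
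Here $\hat\mu_{w,\theta}$ is a regression of $r$, evaluated at a pilot estimate of $p_\theta$, on covariates. The nuisances are cross-fitted over a fixed number of equal folds. The cutoffs $\hat P_\theta$ set the sample mean of the allocation components of $\hat\Gamma_\theta$ approximately equal to $s^*$. The estimate $\hat V_n(\theta)$ is the sample mean of the outcome component at $\hat P_\theta$. The rule $\hat\theta^{\rm EWM}$ maximizes $\hat V_n$ up to a nonrandom $o(n^{-2/3})$ tolerance.

**Assumption 5. Nuisance Estimation.** With probability $1-O(1/n)$, in each fold and for all $\theta$:

(i) $\kappa\le\hat e_w\le1$, the functions $\hat\mu_{w,\theta}$ are uniformly bounded, and at most $n^C$ of them are distinct.

(ii) $\|\hat e_w-e_w\|_2\le\rho_{e,n}$ and $\|\hat\mu_{w,\theta}-\mu_w(\cdot,p_\theta)\|_2\le\rho_{\mu,n}$, where $(\rho_{e,n}+\rho_{\mu,n})\log n=o(n^{-1/6})$ and $\rho_{e,n}\rho_{\mu,n}=o(n^{-2/3})$.

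(iii) $\hat P_\theta\in\mathcal S$, and its clearing error is at most $a_n$.

The count in (i) holds when pilot cutoffs are chosen among observed scores or rounded to a grid of mesh $1/n$. The product rate is stronger than the usual $o(n^{-1/2})$ because we study smaller terms. It is automatic when the propensity score is known.

**Theorem 3.** *Under Assumptions 1–5, $n^{1/3}(\hat\theta^{\rm EWM}_I-\theta_I^*)\to_DT:=T(Z^{\rm ipw})$, and*
$$n^{2/3}R_n^*(\hat\theta^{\rm EWM})\to\tfrac13\mathcal E_{\rm ipw},\qquad n^{2/3}\bar R_n(\hat\theta^{\rm EWM})\to\mathcal E_{\rm fin}-\mathbb E[Z^{\rm obs}(T)-Q(T)].$$
*Suppose that $Z^{\rm fin}\not\equiv0$ and that $J=1$ or $k=1$. Then $\operatorname{Var}Z^{\rm fin}(t)=\omega\operatorname{Var}Z^{\rm ipw}(t)$ for a constant $\omega\in(0,1]$, and the second limit equals*
$$\big(1-\tfrac43\omega^{1/3}+\tfrac13\omega^{-2/3}\big)\,\mathcal E_{\rm fin}.\tag{5}$$

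By (5), EWM serves the observed buyers better than the population-optimal rule exactly when $\omega>1/4$.

The exponent is due to spillovers. If $y$ does not depend on $p$, then $\nu=0$, all three fields vanish, and EWM is an ordinary smooth M-estimator. With spillovers, locating $\theta^*$ requires learning the slope of demand. Under the two derivatives in Assumption 1, the continuum rate is therefore optimal.

**Proposition 4.** *Consider the numerical example with a known constant propensity score. There are two sequences of distributions for $B(1)$, satisfying Assumptions 1 and 3 and inequality (2) with constants independent of $n$, with the following property. For all large $n$, every procedure has $R^*_n\ge cn^{-2/3}$ under at least one of the two.*

The matching $O(n^{-2/3})$ bound for EWM is uniform over markets that share the constants and sequences in Assumptions 1 and 5 and in (2).

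## 5 Optimal Policy Learning

### 5.1 A Lower Bound for All Procedures

The next bound holds at a fixed distribution, and the procedure may depend on that distribution. It therefore leaves no room for superefficiency.

**Theorem 5.** *Under Assumptions 1–4, for every sequence of procedures $\hat\theta$ and every $\lambda\in[0,1]$,*
$$\liminf_{n\to\infty}n^{2/3}\big\{\lambda\bar R_n(\hat\theta)+(1-\lambda)R_n^*(\hat\theta)\big\}\ge\lambda\,\mathcal E_{\rm fin}-\lambda^{4/3}\mathcal E_{\rm obs}.\tag{6}$$
*In particular:*

*(i) $\liminf n^{2/3}\bar R_n(\hat\theta)\ge\mathcal E_{\rm fin}-\mathcal E_{\rm obs}$, which is positive unless $Z^{\rm fin}\equiv Z^{\rm obs}$.*

*(ii) If $R_n^*(\hat\theta)=o(n^{-2/3})$, then $\liminf n^{2/3}\bar R_n(\hat\theta)\ge\mathcal E_{\rm fin}$.*

Consider Example 1 with unrestricted rules on finitely many groups and generic costs. There $\nu>0$, so Proposition 1 and (4) show that $Z^{\rm fin}\not\equiv Z^{\rm obs}$ exactly when the optimal rule randomizes. If the optimal rule is deterministic, EWM has regret $o(n^{-2/3})$. If it randomizes, no procedure does so well in the finite market.

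### 5.2 The Split-Weight Procedure

Fix a symmetric, compactly supported, continuously differentiable density $K$ on $\mathbb R^J$. Set $h=n^{-1/4}$ and $\mathcal Kf(p)=\int f(p+hu)K(u)\,du$. Let $\tilde r(O,p)$ be an optional imputation of the missing $r(B(1-W),X,p)$, with default $\tilde r=0$. For $\lambda\in[0,1]$, define
$$m_\theta(p)=\pi_{\theta,W}(X)\,r(B,X,p)+\pi_{\theta,1-W}(X)\,\tilde r(O,p),\qquad \hat\Gamma^\lambda_\theta=\mathcal K\hat\Gamma_\theta+\lambda(m_\theta-\mathcal Km_\theta).$$
Using $\hat\Gamma^\lambda_\theta$ in place of $\hat\Gamma_\theta$ in Section 4 gives a value estimate $\hat V_n^\lambda$ and a rule $\hat\theta^\lambda$. In the auction, with $\tilde r=0$, the cutoff is found in three steps:

1. *Exact bids.* Enter each observed bid with weight $\lambda\pi_{\theta,W_i}(X_i)$.
2. *Perturbed bids.* Spread the weight $(1/\hat e_{W_i}(X_i)-\lambda)\pi_{\theta,W_i}(X_i)$ over copies of that bid perturbed by noise of scale $h$.
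3. *Market clearing.* Run the auction with the same regression adjustment to capacity as in Munro's estimator.

All weights are nonnegative, and no estimate of $\nu$, $H$ or $\Omega$ is needed. The default imputation suffices under the following condition, which holds in Example 1.

**Assumption 6. Smooth Missing Reports.** For each $w$, $\mathbb E[r(B(1-w),X,p)\mid B(w),X]$ is Lipschitz in $p$ near $p^*$, with a nonrandom constant.

**Theorem 6.** *Let Assumptions 1–5 hold, with Assumption 5(iii) also imposed on the cutoffs of $\hat\Gamma^\lambda_\theta$. Let $\mu_w$ have uniformly bounded third derivatives in $p$. Suppose either that $\tilde r=0$ and Assumption 6 holds, or that $\tilde r(O,p)=\mathbb E[r(B(1-W),X,p)\mid O]$. Then*
$$n^{2/3}R_n^*(\hat\theta^\lambda)\to\tfrac13\lambda^{4/3}\mathcal E_{\rm obs},\qquad n^{2/3}\bar R_n(\hat\theta^\lambda)\to\mathcal E_{\rm fin}-\big(\tfrac43\lambda^{1/3}-\tfrac13\lambda^{4/3}\big)\mathcal E_{\rm obs},$$
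*so $\hat\theta^\lambda$ attains (6). Unless $Z^{\rm fin}\equiv Z^{\rm obs}$, both limits at $\lambda=1$ are strictly smaller than those of EWM.*

The weight kept on exact reports is thus the weight that the planner places on the observed market. In a balanced experiment, the relative regrets do not depend on the mechanism, the number of items, the outcome or the policy class.

**Corollary 7.** *Under the assumptions of Theorem 6, suppose that Assumption 6 holds, $e_w\equiv1/2$ and $\mathcal E_{\rm fin}>0$. Then $n^{2/3}/\mathcal E_{\rm fin}$ times the regret has the following limits.*

| Procedure | Continuum regret | Finite-market regret |
|---|---|---|
| $\theta^*$, or split weights with $\lambda=0$ | $0$ | $1$ |
| EWM | $2^{2/3}/3\approx0.529$ | $1-2^{2/3}/3\approx0.471$ |
| Split weights with $\lambda=1$ | $2^{-2/3}/3\approx0.210$ | $1-2^{-2/3}\approx0.370$ |

**Uniform-Price Auction (continued).** The gain can be much larger when overlap is weak. If the experiment treats 10% of bidders in the numerical example, (4) and (5) give a finite-market constant of $1.70\,\mathcal E_{\rm fin}$ for EWM. The split-weight procedure has $0.59\,\mathcal E_{\rm fin}$. The ratio of these constants is unbounded as the experimental share goes to zero.

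### 5.3 Deferred Acceptance

Assumption 6 generally fails in Example 2, because both potential reports contain the same observed score. Theorem 6 then needs the joint distribution of $(R(0),R(1))$, which is not identified. We can still find the best guarantee for expected welfare.

Let $X$ have finite support. Let $\mathcal C$ be the polytope of joint distributions of $(R(0),R(1))$ given $X$ that have the true marginals. The distribution of the data and $\mathbb E\bar V_n(\theta^*)$ are the same for every $\gamma\in\mathcal C$. Write $Z_\gamma$ for the field $Z^{\rm obs}$ under $\gamma$, and let $\gamma^\circ$ minimize $\mathcal E(Z_\gamma)$.

**Proposition 8.** *In Example 2, let Assumptions 1–5 hold for each $\gamma\in\mathcal C$, with Assumption 5(iii) imposed on the split-weight cutoffs. Let $\hat\theta^1$ use the conditional expectation under $\gamma^\circ$ as $\tilde r$. Then, for every $\gamma\in\mathcal C$,*
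$$\lim_n n^{2/3}\,\mathbb E_\gamma\big[\bar V_n(\hat\theta^1)-\bar V_n(\theta^*)\big]\ge\mathcal E(Z_{\gamma^\circ}).$$
*No procedure guarantees a larger constant over $\mathcal C$.*

The distribution $\gamma^\circ$ depends only on identified quantities. The proposition takes it as given, and we do not analyze its estimation.

## 6 Discussion

At the $1/\sqrt n$ scale, the continuum market and the finite market lead to the same regret guarantee. At a nondegenerate randomized optimum, decisions are settled at the smaller scale $n^{-2/3}$, where the two markets differ. The exact positions of observed reports near the cutoffs are noise for one target and information for the other. Inverse-propensity weighting gives them too much weight for either purpose.

Our results hold for a fixed number of items and a smooth finite-dimensional policy class. They exclude logistic classes whose best rule is a limiting threshold rule. Some error terms in the proofs vanish slowly, and we have not studied finite-sample accuracy. Finally, finite-market regret is the relevant criterion only when the rule is applied to the same buyers with the same potential reports. For a new cohort, the population is the natural target, which corresponds to $\lambda=0$.

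## A Proofs of Main Results

### A.1 Notation

$\mathbb P_n$ is the sample average, $P$ is the expectation over one buyer, and $\|\cdot\|_2$ is the $L_2(P)$ norm. "With high probability" means with probability $1-O(1/n)$. Terms written $O(\cdot)$ or $o(\cdot)$ are bounded by nonrandom sequences, uniformly in $\theta$. We assume that suprema are measurable, and compute conditional expectations from regular conditional distributions.

A family $\{f_u\}$ with a bounded Euclidean index set is *regular* if it is uniformly bounded and
$$P\sup_{\|u'-u\|\le\delta}\|f_{u'}-f_u\|^2\le C\delta\quad\text{for all }u,\delta,$$
with constants independent of $n$. Bounded Lipschitz families are regular, as are $r(B(w),X,p)$ and $\mathbb 1(U<\pi_{\theta,1}(X))$. Regularity is preserved by sums, products and Lipschitz changes of index. By Jensen's inequality, it is also preserved by conditional expectations and by $\mathcal K$.

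By Lemma 12, with probability at least $1-n^{-a}$ for any fixed $a$, a regular family satisfies
$$\|(\mathbb P_n-P)f_u\|\le C\big(n^{-1/2}\|f_u\|_2+n^{-1}\big)\log n\quad\text{for all }u.\tag{7}$$

Let $\ell_\theta(d,y)=y-\nu_\theta(d-s^*)$, so that $q_\theta=\ell_\theta(r)$. Let $D_n=n^{2/3}D$ and $t_\theta=n^{1/3}(\theta_I-\theta^*_I)$. For $\|t\|\le cn^{1/3}$ with $c$ small, define
$$Z_n^g(t)=n^{2/3}(\mathbb P_n-P)\{g(p^*+n^{-1/3}At)-g(p^*)\}.$$
A random function $\hat V$ has *local score* $g$ if two bounds hold with high probability. First, $\sup_\theta|\hat V-V^*|\le Cn^{-1/2}\log n$. Second, for all $\theta$ with $D(\theta)\le n^{-2/5}$,
$$\big|n^{2/3}\{\hat V(\theta)-\hat V(\theta^*)\}-Z_n^g(t_\theta)+D_n(\theta)\big|\le o(1)\{1+D_n(\theta)\}.\tag{8}$$

### A.2 Expansions of the Value Functions

**Lemma 9. Linearization.** *Let $f_{\theta,p}$ be regular with $Pf_{\theta,p}=M(\theta,p)+b_n(\theta,p)$, where $b_n$ and its Lipschitz constant are $O(n^{-1/2})$. Suppose that $\hat P_\theta\in\mathcal S$ and*
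$$\|\mathbb P_nf_{\theta,\hat P_\theta}-(s^*,\hat V(\theta))\|\le\alpha_n+\eta_n\|\hat P_\theta-p_\theta\|,$$
*where $\alpha_n=o(n^{-2/3})$ and $\eta_n\log n=o(n^{-1/6})$. On the event that (7) holds for $f$ and for its increments in $p$,*
$$\hat V(\theta)=\mathbb P_n\ell_\theta(f_{\theta,p_\theta})+O(\alpha_n+\eta_nn^{-1/2}\log n+n^{-3/4}\log^2n).$$
*In particular, the remainder is $o(n^{-2/3})$.*

*Proof.* Assumption 1(iii) and (7) give
$$c\|\hat P_\theta-p_\theta\|\le Cn^{-1/2}\log n+\eta_n\|\hat P_\theta-p_\theta\|,$$
so $\|\hat P_\theta-p_\theta\|\le Cn^{-1/2}\log n$. Since $\hat V(\theta)=\ell_\theta(s^*,\hat V(\theta))$,
$$\hat V(\theta)=\mathbb P_n\ell_\theta(f_{\theta,\hat P_\theta})+O(\alpha_n+\eta_nn^{-1/2}\log n).$$
Now replace $\hat P_\theta$ by $p_\theta$. By the definition of $\nu_\theta$, the function $\ell_\theta(M(\theta,\cdot))$ has zero gradient at $p_\theta$. The mean therefore changes by $O(n^{-1}\log^2n)$, including the change in $b_n$. The increment of $f$ has $L_2$ norm at most $Cn^{-1/4}\log^{1/2}n$. By (7), the centered part changes by $O(n^{-3/4}\log^2n)$. ∎

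Let $f^{\rm fin}_{\theta,p}=\sum_w\pi_{\theta,w}(X)r(B(w),X,p)$. For the lower bound we also use
$$\tilde V_n^\lambda(\theta)=\lambda\,\mathbb P_n\mathbb E[\ell_\theta(f^{\rm fin}_{\theta,p_\theta})\mid O]+(1-\lambda)V^*(\theta).$$

**Lemma 10. Local Scores.** *Under the assumptions of Theorems 2, 3, 5 and 6, respectively:*

*(a) $\bar V_n$ satisfies (3) and has local score $g^{\rm fin}$.*

*(b) $\hat V_n$ has local score $g^{\rm ipw}$.*

*(c) $\tilde V_n^\lambda$ has local score $\lambda g^{\rm obs}$.*

*(d) $\hat V_n^\lambda$ has local score $\lambda g^{\rm obs}$.*

*Proof.* **Step 1.** We show that, with high probability, each function equals $\mathbb P_n\phi_\theta+o(n^{-2/3})$, where $\phi_\theta=\ell_\theta(f_{\theta,p_\theta})$ for a suitable $f$.

(a) Apply Lemma 9 to the family $r(B(W_\theta),X,p)$, with $b_n=0$, $\alpha_n=a_n$ and $\eta_n=0$. Its conclusion fails with probability $O(n^{-2})$. By Markov's inequality, with high probability over the buyers, the conditional probability of failure over $U$ is at most $1/n$. Both sides of the conclusion are bounded, so averaging over $U$ gives (3). Thus $f=f^{\rm fin}$.

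(b) Let $\Gamma_\theta(p)$ be the score with $e_w$ and $\mu_w(\cdot,p_\theta)$ in place of the estimates. It has mean $M(\theta,p)$. Fix a fold and condition on the others. Then $\|\hat\Gamma_\theta(p)-\Gamma_\theta(p)\|_2\le C(\rho_{e,n}+\rho_{\mu,n})$, and
$$P\{\hat\Gamma_\theta(p)-\Gamma_\theta(p)\}=\sum_wP\Big[\pi_{\theta,w}\Big(\frac{e_w}{\hat e_w}-1\Big)\{\mu_w(\cdot,p)-\hat\mu_{w,\theta}\}\Big].$$
By Cauchy–Schwarz, this has norm at most $C\rho_{e,n}(\rho_{\mu,n}+\|p-p_\theta\|)$. Holding the fitted regressions fixed, the difference of scores is a regular family in $(\theta,p)$. Apply (7), with a union bound over the polynomially many fitted regressions, and sum over folds:
$$\|\mathbb P_n\{\hat\Gamma_\theta(p)-\Gamma_\theta(p)\}\|\le o(n^{-2/3})+C\rho_{e,n}\|p-p_\theta\|.\tag{9}$$
Lemma 9 now applies with $f=\Gamma$, $b_n=0$ and $\eta_n=C\rho_{e,n}$.

(c) The representation is exact with $f=\lambda\mathbb E[f^{\rm fin}\mid O]+(1-\lambda)M$.

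(d) Take $f=\mathcal K\Gamma+\lambda(m-\mathcal Km)$. Symmetry of $K$ gives $\mathcal K\mu_w=\mu_w+O(h^2)$, and $\rho_{e,n}h^2=o(n^{-2/3})$. So the proof of (9) also applies to $\mathcal K(\hat\Gamma-\Gamma)$. The bias is $b_n=(\mathcal K-1)(M-\lambda Pm)$. Depending on $\tilde r$, $Pm$ equals either $\mathbb E\sum_w\pi_{\theta,w}e_w\mu_w$ or $M$. With three bounded derivatives in $p$, both $b_n$ and its gradient in $(\theta,p)$ are $O(h^2)=O(n^{-1/2})$. Lemma 9 applies.

In every case, $P\phi_\theta-V^*(\theta)$ and its Lipschitz constant are $O(n^{-1/2})$. Together with (7), this gives the first bound in the definition of a local score.

**Step 2.** Let $g$ be the claimed local score. We show that near $\theta^*$,
$$\big\|\phi_\theta-\phi_{\theta^*}-\{g(p_\theta)-g(p^*)\}\big\|_2\le Cn^{1/8}\|\theta-\theta^*\|.\tag{10}$$
For fixed $p$, $\ell_\theta(f_{\theta,p})$ is pointwise Lipschitz in $\theta$. It therefore suffices to show that $\ell_{\theta^*}(f_{\theta^*,p})-g(p)$ is $L_2$-Lipschitz in $p$ near $p^*$, with constant $Cn^{1/8}$.

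In (a) and (b), this difference does not depend on $p$. In (c), it is a smooth nonrandom function. In (d), its $p$-dependent part consists of terms $\mathcal K\psi$ with $\psi$ regular and, if $\tilde r=0$, a term that is Lipschitz by Assumption 6. Since $\int\nabla K=0$,
$$\nabla\mathcal K\psi(p)=-h^{-1}\int\{\psi(p+hu)-\psi(p)\}\nabla K(u)\,du.$$
This has $L_2$ norm at most $Ch^{-1/2}=Cn^{1/8}$, which proves (10).

**Step 3.** By (7), (10) and the bound on the bias,
$$\mathbb P_n(\phi_\theta-\phi_{\theta^*})=-D(\theta)+(\mathbb P_n-P)\{g(p_\theta)-g(p^*)\}+O\big((n^{-3/8}\|\theta-\theta^*\|+n^{-1})\log n\big).$$
By (2), $\|\theta-\theta^*\|^2\le CD(\theta)$. Hence $n^{2/3}$ times the remainder is at most $Cn^{-1/24}\{1+D_n(\theta)\}\log n$.

Also by (2), $\|p_\theta-p^*-n^{-1/3}At_\theta\|\le CD(\theta)$. By (7), replacing $p_\theta$ with $p^*+n^{-1/3}At_\theta$ costs at most $C(n^{-1/2}D(\theta)^{1/2}+n^{-1})\log n$. After multiplication by $n^{2/3}$, this is at most $Cn^{-1/6}\{1+D_n(\theta)\}\log n$. This proves (8). ∎

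**Lemma 11. Maximizers.** *Under Assumptions 1–3, let $\hat V$ have a regular local score $g$ such that $(g,g^{\rm fin})$ satisfies Assumption 4, and let $Z^g$ be the limit field of $g$. Let $\hat\theta$ maximize $\hat V$ up to $o(n^{-2/3})$, and let $T=T(Z^g)$. Then $t_{\hat\theta}\to_DT$, and*
$$\mathbb ED_n(\hat\theta)\to\tfrac13\mathcal E(Z^g),\qquad n^{2/3}\mathbb E[\bar V_n(\hat\theta)-\bar V_n(\theta^*)]\to\mathbb E[Z^{\rm fin}(T)-Q(T)].$$
*If $\hat V$ is uniformly bounded, then also $n^{2/3}\mathbb E[\sup\hat V-\hat V(\theta^*)]\to\mathcal E(Z^g)$.*

*Proof.* Events of probability $O(1/n)$ contribute $O(n^{-1/3})$ to these expectations. So we work on the event where $\hat V$ and $\bar V_n$ satisfy their local score bounds. There $D(\hat\theta)\le Cn^{-1/2}\log n$, so (8) applies at $\hat\theta$.

Write $\hat t=t_{\hat\theta}$, and let $\Xi_n$ be the sum of the variables in Lemma 13 for $g$ and $g^{\rm fin}$. Comparing $\hat\theta$ with $\theta^*$ gives
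$$D_n(\hat\theta)\le1+2\Xi_n(1+\|\hat t\|)^{3/4}.$$
Since $\|\hat t\|^2\le CD_n(\hat\theta)$, it follows that
$$D_n(\hat\theta)+|Z_n^g(\hat t)|+|Z_n^{g^{\rm fin}}(\hat t)|\le C(1+\Xi_n)^{8/5}.\tag{11}$$
The right side is uniformly integrable because $\mathbb E\Xi_n^2\le C$.

Let $\Lambda_n=-n^{2/3}\nabla V^*(\theta^*)^\top(\hat\theta-\theta^*)$, which is nonnegative. By (2) and (11), $\hat t$, $n^{2/3}(\hat\theta_{-I}-\theta^*_{-I})$ and $\Lambda_n$ are tight. A Taylor expansion then gives $D_n(\hat\theta)=Q(\hat t)+\Lambda_n+o_p(1)$. For fixed $t$, compare $\hat\theta$ with $(\theta_I^*+n^{-1/3}t,\theta^*_{-I})$ in (8):
$$Z_n^g(\hat t)-Q(\hat t)-\Lambda_n\ge Z_n^g(t)-Q(t)-o_p(1).$$
Take any joint subsequential weak limit of $\hat t$, $\Lambda_n$ and the fields. The limit satisfies this inequality without the error term for all rational $t$, and hence for all $t$. So the limit of $\Lambda_n$ is zero, and by uniqueness the limit of $\hat t$ is $T$.

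Uniform integrability gives $\mathbb ED_n(\hat\theta)\to\mathbb EQ(T)$, which equals $\mathcal E(Z^g)/3$ by Lemma 14. Applying (8) to $\bar V_n$ and to $\hat V$ at $\hat\theta$ gives the other two limits. ∎

The bound on $D_n(\hat\theta)$ in (11) does not use Assumptions 2 or 4. For EWM, its constants depend only on Assumptions 1 and 5 and on (2). This gives the uniformity stated after Proposition 4.

### A.3 Proof of Theorems 2 and 3

Theorem 2 follows from Lemma 10(a) and Lemma 11 with $\hat V=\bar V_n$. For any procedure,
$$\bar R_n(\hat\theta)=\bar R_n(\theta^*)-\mathbb E[\bar V_n(\hat\theta)-\bar V_n(\theta^*)].\tag{12}$$

We next record two independence relations. The difference $g^{\rm fin}-g^{\rm obs}$ is uncorrelated with every bounded function of $O$. By unconfoundedness, $\mathbb E[g^{\rm ipw}\mid B(0),B(1),X]=g^{\rm fin}$. Zero covariances pass to the Gaussian limit, so
$$Z^{\rm fin}-Z^{\rm obs}\text{ is independent of }(Z^{\rm obs},Z^{\rm ipw}),\qquad Z^{\rm ipw}-Z^{\rm fin}\text{ is independent of }Z^{\rm fin}.\tag{13}$$
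Jensen's inequality then gives $\mathcal E_{\rm obs}\le\mathcal E_{\rm fin}\le\mathcal E_{\rm ipw}$.

For $T=T(Z^{\rm ipw})$, (13) gives $\mathbb EZ^{\rm fin}(T)=\mathbb EZ^{\rm obs}(T)$. The general statements of Theorem 3 follow from Lemmas 10(b) and 11 and from (12).

Assumption 4 implies that $\Omega$ is even and positively homogeneous of degree one. If $J=1$ or $k=1$, then $\Omega(At)$ is a scalar function of $t$ times a fixed matrix, so $\omega$ exists. By (13), $Z^{\rm fin}-\omega Z^{\rm ipw}$ is uncorrelated with $Z^{\rm ipw}$, and hence independent of it. Lemma 14 gives
$$\mathbb E[Z^{\rm fin}(T)-Q(T)]=\big(\tfrac43\omega-\tfrac13\big)\mathcal E_{\rm ipw},\qquad\mathcal E_{\rm ipw}=\omega^{-2/3}\mathcal E_{\rm fin}.$$
This proves (5). ∎

### A.4 Proof of Theorem 5

By (3) and boundedness, $\mathbb E\bar V_n(\hat\theta)$ is within $o(n^{-2/3})$ of the expectation of $\mathbb P_n\ell_\theta(f^{\rm fin}_{\theta,p_\theta})$ evaluated at $\theta=\hat\theta$. Condition on the data and on the procedure's randomization. Then $\hat\theta$ is fixed, and buyer $i$'s missing report has its conditional distribution given $O_i$. Hence
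$$\mathbb E\bar V_n(\hat\theta)=\mathbb E\tilde V_n^1(\hat\theta)+o(n^{-2/3}).$$
The same holds at $\theta^*$. By (12),
$$\lambda\bar R_n(\hat\theta)+(1-\lambda)R_n^*(\hat\theta)=\lambda\bar R_n(\theta^*)-\mathbb E[\tilde V_n^\lambda(\hat\theta)-\tilde V_n^\lambda(\theta^*)]+o(n^{-2/3}).$$
Bound $\tilde V^\lambda_n(\hat\theta)$ by its supremum. Lemmas 10(c), 11 and 14 give
$$n^{2/3}\mathbb E[\sup\tilde V_n^\lambda-\tilde V_n^\lambda(\theta^*)]\to\mathcal E(\lambda Z^{\rm obs})=\lambda^{4/3}\mathcal E_{\rm obs}.$$
With Theorem 2, this proves (6). For (ii), divide (6) by $\lambda$ and let $\lambda\downarrow0$.

For positivity in (i), let $N=Z^{\rm fin}-Z^{\rm obs}$ and $T=T(Z^{\rm obs})$. By (13),
$$\mathcal E_{\rm fin}-\mathcal E_{\rm obs}=\mathbb E\big[\max(Z^{\rm fin}-Q)-(Z^{\rm fin}-Q)(T)\big].$$
Suppose that $\operatorname{Var}N(t_1)>0$, and condition on $Z^{\rm obs}$. Since $N(0)=0$, at least one of $N(t_1)-N(T)$ and $N(0)-N(T)$ is a nondegenerate Gaussian variable. It exceeds any given level with positive probability. So the nonnegative integrand is positive with positive probability. ∎

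### A.5 Proof of Theorem 6 and Corollary 7

Let $T=T(\lambda Z^{\rm obs})$. Lemma 14 and (13) give
$$\mathbb EQ(T)=\tfrac13\lambda^{4/3}\mathcal E_{\rm obs},\qquad\mathbb EZ^{\rm fin}(T)=\mathbb EZ^{\rm obs}(T)=\tfrac43\lambda^{1/3}\mathcal E_{\rm obs}.$$
At $\lambda=0$ these hold because $T=0$. The two limits follow from Lemmas 10(d) and 11 and from (12). Substituting them gives equality in (6).

If $Z^{\rm fin}\not\equiv Z^{\rm obs}$, then $\mathcal E_{\rm obs}<\mathcal E_{\rm fin}\le\mathcal E_{\rm ipw}$. This gives the strict comparison of continuum regrets. It also gives $\mathbb EQ(T(Z^{\rm ipw}))>\mathbb EQ(T(Z^{\rm obs}))$, so the two maximizers differ with positive probability. By uniqueness of $T(Z^{\rm obs})$,
$$\mathbb E\big[(Z^{\rm obs}-Q)(T(Z^{\rm ipw}))\big]<\mathcal E_{\rm obs}.$$
This gives the strict comparison of finite-market regrets.

Under the conditions of Corollary 7, $g^{\rm ipw}-2g^{\rm obs}$ is Lipschitz near $p^*$, so $Z^{\rm ipw}=2Z^{\rm obs}$. By (13), the covariance kernels satisfy
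$$\operatorname{Cov}(Z^{\rm fin},Z^{\rm fin})=\operatorname{Cov}(Z^{\rm ipw},Z^{\rm fin})=2\operatorname{Cov}(Z^{\rm obs},Z^{\rm fin})=2\operatorname{Cov}(Z^{\rm obs},Z^{\rm obs}).$$
Hence $\mathcal E_{\rm obs}=2^{-2/3}\mathcal E_{\rm fin}$. The first display of this subsection is valid for every $\lambda\ge0$. Evaluating it at $\lambda=0$, $2$ and $1$ gives the three rows of the table. ∎

### A.6 Proof of Propositions 1, 4 and 8

*Proof of Proposition 1.* The genericity argument is standard (Spingarn and Rockafellar, 1979). After rescaling by group shares, costs replace $V^*(\theta)$ by $V^*(\theta)-v^\top\theta$. The maximum over $\theta$ is convex in $v$, and minus any maximizer is a subgradient. So the maximizer is unique for almost every $v$.

Fix a face of the box with free coordinates $I$. By Sard's theorem, the critical values of the $C^1$ map $\theta_I\mapsto\nabla_IV^*$ are null in $\mathbb R^{|I|}$. For $j\notin I$, the image of $\theta_I\mapsto(\nabla_IV^*,\partial_jV^*)$ is null in $\mathbb R^{|I|+1}$. For $v$ outside the resulting finite union of null sets, the Hessian at the maximizer is nonsingular on its face and the boundary derivatives are nonzero. This is Assumption 3.

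For injectivity, include the cost in $y$ and let $L=M^y-\nu(M^d-s^*)$. Then $V^*(\theta)=L(\theta,p_\theta)$, $L$ is affine in $\theta$, and $\nabla_pL(\theta^*,p^*)=0$. Thus
$$-t^\top Ht=2t^\top L_{\theta_Ip}At+(At)^\top L_{pp}At.$$
If $At=0$, then $t^\top Ht=0$, and so $t=0$. ∎

*Proof of Proposition 4.* Let $\Psi$ be smooth and compactly supported, with $\Psi(0)=0$ and $\Psi'(0)=1$. Let $\delta=n^{-1/3}$ and fix a small $\epsilon>0$. Replace the treated bid distribution $F_1$ by
$$F_1^\pm(b)=F_1(b)\pm\epsilon\delta^2\Psi((b-p^*)/\delta).$$
This changes $M$ by $O(\epsilon)$ in $C^2$. So Assumption 1 holds uniformly, and the values satisfy $-0.06\le V_\pm''\le-0.02$.

With $f_\theta$ the density of bids under rule $\theta$,
$$V_\pm'(\theta)=\int_{p_\theta}^\infty(F_0-F^\pm_1)\,db-\frac{s^*(F_0-F_1^\pm)(p_\theta)}{f_\theta(p_\theta)}.$$
At $\theta=2/3$, the perturbation leaves the cutoff and the numerator unchanged. It changes the integral by $O(\delta^3)$ and the density to $1\pm2\epsilon\delta/3$. Hence $V'_\pm(2/3)=\pm(1+o(1))\epsilon\delta/15$.

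The two maximizers are therefore interior and lie on opposite sides of $2/3$, each at distance at least $c\delta$ from it. A choice on the wrong side loses at least $c'\delta^2$. The Kullback–Leibler divergence between the two data distributions is at most $Cn\epsilon^2\delta^3=C\epsilon^2$. For small $\epsilon$, Pinsker's inequality shows that any procedure chooses the wrong side with probability at least $1/4$ under one of them. ∎

*Proof of Proposition 8.* The function $g^{\rm obs}$ computed under $\gamma$ is a function of $O$ that is affine in $\gamma$. By Appendix B, the fields $Z_\gamma$ are jointly Gaussian and affine in $\gamma$. The growth bound in Lemma 13 makes $\mathcal E(Z_\gamma)$ continuous, so $\gamma^\circ$ exists.

The data have the same distribution under every $\gamma$. So Lemma 10(d), applied under $\gamma^\circ$, gives the local score of $\hat V_n^1$ under each $\gamma$. Let $T^\circ=T(Z_{\gamma^\circ})$. By Lemma 11 and the argument for (13), the limit in the proposition is $\mathbb E[Z_\gamma(T^\circ)-Q(T^\circ)]$.

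Let $\gamma_\epsilon=(1-\epsilon)\gamma^\circ+\epsilon\gamma$ and $T_\epsilon=T(Z_{\gamma_\epsilon})$. Then
$$0\le\mathcal E(Z_{\gamma_\epsilon})-\mathcal E(Z_{\gamma^\circ})\le\epsilon\,\mathbb E[(Z_\gamma-Z_{\gamma^\circ})(T_\epsilon)].$$
As $\epsilon\downarrow0$, $T_\epsilon\to T^\circ$ almost surely by uniqueness. The growth bound supplies an integrable envelope, as in (11). So $\mathbb EZ_\gamma(T^\circ)\ge\mathbb EZ_{\gamma^\circ}(T^\circ)$, which proves the guarantee. Under $\gamma^\circ$, Theorems 2 and 5(i) and (12) show that no procedure does better. ∎

## B Verifying the Local Covariance Condition

In both examples, $r$ is uniformly Lipschitz in $p$ except when a cutoff crosses a bid or score. Bounded densities then give (1). For a scalar $z$, let
$$\chi_j(z,u)=\mathbb 1(z\ge p_j^*+\epsilon u_j)-\mathbb 1(z\ge p^*_j).$$
If $z$ has a Lipschitz density $f$ near $p_j^*$, then
$$\mathbb E[\chi_j(z,u)\chi_j(z,u')]=\tfrac\epsilon2f(p_j^*)\big(|u_j|+|u_j'|-|u_j-u_j'|\big)+O(\epsilon^2).\tag{14}$$
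The increments of $G$ have mean $O(\epsilon)$, so we may compute second moments in place of covariances.

In Example 1, the bounded conditional density gives Assumption 6. With $v_w=(\mathbb 1(W=w),\,1,\,\mathbb 1(W=w)/e_w(X))^\top$,
$$G(p^*+\epsilon u)-G(p^*)=-\nu\sum_w\pi_w^*(X)\,v_w\,\chi_1(B(w),u)+O(\epsilon).$$
Both bids lie within $O(\epsilon)$ of $p^*$ with probability $O(\epsilon^2)$. Applying (14) given $(X,W)$ yields Assumption 4 with
$$\Omega(u)=|u|\,\nu^2\sum_w\mathbb E\big[\pi_w^*(X)^2f_w(p^*\mid X)\,v_wv_w^\top\big].$$
The diagonal entries give (4).

In Example 2, $\mu_w$ is a polynomial in $p$. The vector $G(p)$ depends on $(S,p)$ only through the set $\{j:S_j\ge p_j\}$. Let $\xi_j$ be the difference between its values with and without $j$ in this set, holding the other cutoffs at $p^*$. Then $\xi_j$ is independent of $S_j$. Outside an event of probability $O(\epsilon^2)$, the increment of $G$ equals $\sum_j\xi_j\chi_j(S_j,u)$. By (14),
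$$\Omega(u)=\sum_j|u_j|\,\mathbb E[\xi_j\xi_j^\top].$$
The same argument applies when $G$ is extended by the functions $g^{\rm obs}$ for the vertices of $\mathcal C$.

## C Concentration Results

**Lemma 12.** *For a regular family and any $a>0$, there is a $C$ such that (7) holds with probability at least $1-n^{-a}$.*

*Proof.* It suffices to treat real-valued functions. Cover the index set by polynomially many balls of radius $n^{-2}$. For a ball with center $u_0$, let $F=\sup|f_u-f_{u_0}|$ over the ball, so that $\|F\|_2\le C/n$. Bernstein's inequality and a union bound give, for all centers at once,
$$|(\mathbb P_n-P)f_{u_0}|\le C(n^{-1/2}\|f_{u_0}\|_2+n^{-1})\log n,\qquad\mathbb P_nF\le Cn^{-1}\log n.$$
For $u$ in the ball, $|(\mathbb P_n-P)(f_u-f_{u_0})|\le\mathbb P_nF+PF$ and $\|f_{u_0}\|_2\le\|f_u\|_2+C/n$. Combining these bounds proves (7). ∎

**Lemma 13.** *For regular $g$, the variable $\Xi_n=\sup_t|Z_n^g(t)|/(1+\|t\|)^{3/4}$ satisfies $\mathbb E\Xi_n^2\le C$. For a vector of regular functions satisfying Assumption 4, the processes $Z_n^g$ converge jointly in distribution, uniformly on compact sets. The limits are continuous Gaussian fields with the same growth bound.*

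*Proof.* We use two standard results on $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let $\mathcal J(\delta,\mathcal F)=\int_0^\delta\{1+\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))\}^{1/2}d\epsilon$.

- If $\mathcal F$ has envelope $F$, then $\mathbb E\sup_{f\in\mathcal F}|\mathbb G_nf|^2\le C\mathcal J(\|F\|_2,\mathcal F)^2$ (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5).
- Let $\mathcal F_n=\{f_{n,t}\}$ be indexed by a Euclidean ball, with envelopes bounded in $L_2$ that satisfy the Lindeberg condition. Suppose that $\sup_{\|t-t'\|\le\delta_n}\|f_{n,t}-f_{n,t'}\|_2\to0$ and $\mathcal J(\delta_n,\mathcal F_n)\to0$ for every $\delta_n\downarrow0$. If the covariances converge, then $\mathbb G_nf_{n,t}$ converges weakly to a Gaussian process with continuous paths (van der Vaart, 1998, Theorem 19.28).

We have $Z_n^g(t)=\mathbb G_nf_{n,t}$ with $f_{n,t}=n^{1/6}\{g(p^*+n^{-1/3}At)-g(p^*)\}$. Regularity gives
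$$P\sup_{\|t'-t\|\le\delta}|f_{n,t'}-f_{n,t}|^2\le C\delta.$$
On $\|t\|\le R$, the envelope therefore satisfies $F_n\le Cn^{1/6}$ and $\|F_n\|_2^2\le CR$. The bracketing numbers are at most $(1+CR/\epsilon^2)^k$.

The first result gives $\mathbb E\sup_{\|t\|\le R}|Z^g_n(t)|^2\le CR$. Summing over $R=2^j$ gives $\mathbb E\Xi_n^2\le C\sum_{j\ge0}2^{j}2^{-3j/2}<\infty$. The second result gives convergence of each component, and the multivariate Lindeberg theorem makes the convergence joint. The growth bound passes to the limit by Fatou's lemma. ∎

**Lemma 14.** *Let $Z$ be a limit field from Lemma 13. Then $T=T(Z)$ is almost surely unique, $\mathcal E(aZ)=a^{4/3}\mathcal E(Z)$ for $a\ge0$, and*
$$\mathbb EZ(T)=\tfrac43\mathcal E(Z),\qquad\mathbb EQ(T)=\tfrac13\mathcal E(Z).$$

*Proof.* The growth bound gives existence of a maximizer and integrability of $Z(T)$ and $Q(T)$. For each path, $v\mapsto\max_t\{Z(t)-Q(t)+v^\top t\}$ is finite and convex, and every maximizer is a subgradient. The maximizer is thus unique for almost every $v$. By Fubini's theorem, it is almost surely unique for some fixed $v$. The covariance in Assumption 4 gives $Z$ stationary increments, so completing the square transfers uniqueness to $v=0$.

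Homogeneity of $\Omega$ shows that $Z(a^{2/3}\,\cdot)$ has the distribution of $a^{1/3}Z$. Rescaling $t$ by $a^{2/3}$ then gives $\mathcal E(aZ)=a^{4/3}\mathcal E(Z)$. Therefore
$$a^{4/3}\mathcal E(Z)\ge a\,\mathbb EZ(T)-\mathbb EQ(T)$$
for all $a>0$, with equality at $a=1$. The two sides must have equal derivatives at $a=1$, so $\mathbb EZ(T)=\tfrac43\mathcal E(Z)$. The formula for $\mathbb EQ(T)$ follows. ∎
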